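# Universality of differential-geometric least angle regression and the hardness of its selection consistency

Claude

*Autonomous unpublished manuscript*

## Summary

Differential-geometric least angle regression follows a curve on which the score statistics of the active predictors are equal in absolute value. We consider generalized linear models with an analytic link and a nonpolynomial information weight, which include logistic, probit and Poisson regression. In each of them, a correctly specified design can make the equations of the curve imitate a prescribed smooth system of equations over a range of the tuning parameter. We deduce that it is PSPACE-hard to decide whether the nonadaptive method is selection consistent for a given population. This holds even when the curve is unique and has a nonsingular Jacobian, the information matrix is well conditioned, and the irrepresentability condition of the lasso is satisfied. Unless P = PSPACE, the method therefore has no efficiently checkable counterpart of that condition. With $p$ predictors and a known intercept, $O(p\log p)$ observations suffice for this behaviour. With an estimated intercept, our construction uses exponentially many.

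*Some key words:* Computational complexity; Generalized linear model; Irrepresentability condition; Least angle regression; Score statistic; Selection consistency.

## 1. Introduction

This paper asks when a path of equal score statistics finds the true model. For the lasso, the corresponding question is essentially settled by the irrepresentability condition (Zhao & Yu, 2006; Zou, 2006), which is checked by solving one linear system. Least angle regression (Efron et al., 2004) can also be inconsistent (Yuan & Lin, 2007), but its population path, studied by Gregory & Nordman (2026), is computed in at most $p$ linear steps.

Augugliaro et al. (2013) extended least angle regression to generalized linear models by measuring angles in the Fisher metric. Augugliaro et al. (2016) treated grouped predictors and gave a condition under which the first selected group is wrong. Their result leaves open what happens further along the curve.

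We show that no efficient criterion can describe what happens, unless P = PSPACE. Here PSPACE is the class of problems solvable with polynomial memory, and it contains NP. Theorem 1 shows that the dependence of the Fisher information on the parameter lets the curve imitate general systems of equations. Theorem 2 uses this to run an arbitrary polynomial-space computation along the curve, with an irrelevant predictor entering early exactly when the computation accepts. For canonical links, the normal linear model is the only exception.

The closest earlier results concern other path-following methods. Goldberg et al. (2013) proved PSPACE-completeness for homotopy methods in game theory, and Fearnley & Savani (2015) did so for the simplex method. Mairal & Yu (2012) constructed exponentially long lasso paths, which Sharma (2026) used to prove that tuning the lasso by validation is hard. Such lasso paths are destroyed by small random perturbations of the design (Li & Singer, 2018). Our designs are well conditioned, their entries come from a fixed finite set, and the data are sampled from the model.

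## 2. The solution curve

### 2.1. Notation

Let $Y$ have density $\exp\{y\theta-b(\theta)+c(y)\}$, with $\theta$ in an open interval. Given $X=x\in\mathbb R^p$, let $\theta=\theta(\eta)$, where $\eta=\alpha+x^{\mathrm T}\beta$. We assume that $\theta(\cdot)$ is real analytic, with nonzero derivative, on an open interval. Write $\mu(\eta)$ for the mean and $w(\eta)=\mu'(\eta)\theta'(\eta)>0$ for the information weight. For $N$ independent copies of $(X,Y)$, put
$$
U_j=\sum_{i=1}^N X_{ij}\theta'(\eta_i)\{Y_i-\mu(\eta_i)\},\qquad I_{jk}=\sum_{i=1}^N X_{ij}X_{ik}w(\eta_i),\qquad r_j=U_j/I_{jj}^{1/2}.
$$
The score for the intercept is $U_0$.

*Condition 1.* The function $w$ is not a polynomial.

The condition holds for the logit, probit and complementary log-log links. It also holds for every nonnormal family with its canonical link, because only the normal law has a polynomial cumulant generating function (Marcinkiewicz, 1939).

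A *population* is a finitely supported distribution for $X$ together with true values $(\alpha^*,\beta^*)$, all given by rational numbers. The response always follows the model. The true model is $\mathcal A^*=\{j:\beta_j^*\ne0\}$.

### 2.2. Differential-geometric least angle regression

We take groups of size one, so our examples apply to both the ungrouped and the grouped method. The curve starts from the intercept-only fit, at the level $\gamma=\max_j|r_j|$. As $\gamma$ decreases, it is the continuous solution of
$$
U_0=0,\qquad r_j=v_j\gamma\quad(j\in\hat{\mathcal A}),\qquad \beta_j=0\quad(j\notin\hat{\mathcal A}).\tag{1}
$$
A predictor joins the active set $\hat{\mathcal A}$ when $|r_j|$ first equals $\gamma$. Its sign $v_j$ is then fixed, and it never leaves. This is Algorithm 1 of Augugliaro et al. (2016), whose tuning parameter is $N^{1/2}\gamma$. If the intercept is known, $U_0=0$ is replaced by $\alpha=\alpha^*$.

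We call the curve *regular* on a range of levels if it exists there and the Jacobian of (1) is nonsingular along it. A regular curve is unique, by the implicit function theorem.

Regularity needs proof. Augugliaro et al. (2016) appeal to Sard's theorem, but that theorem does not exclude isolated singular levels. For example, consider logistic regression with $\alpha^*=0$ and $\beta^*=\log9$. Let $X$ equal each of $\pm1$ with probability $100/202$, and each of $\pm100$ with probability $1/202$. By symmetry the fitted intercept tends to zero for every $\beta$. The limit of $(101/N)^{1/2}r_1$ is about $1.79$ at $\beta=0$ and $7.44$ at $\beta=0.1$. With probability tending to one, the curve therefore never reaches $\beta=0.1$. In Theorem 2 we prove that no such breakdown occurs.

### 2.3. Universality

A *system* is a smooth map $\Phi:\mathbb R^d\times[0,1]\to[-1,1]^d$ such that $\Phi(z,t)=0$ unless $1/4<t<3/4$. It represents the equations $z=\Phi(z,t)$.

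A family of systems is *local* if all components $\Phi_j$ come from one finite list of functions, each of $t$ and finitely many coordinates, and each coordinate is an argument of a bounded number of components. Any single system forms a local family.

Positive weights $\pi_1,\dots,\pi_d$ are *$G$-admissible* if $G^{-1}\le\pi_j/\pi_k\le G$ whenever $z_k$ is an argument of $\Phi_j$. Put $\Pi=\max_j\pi_j/\min_j\pi_j$, and for a matrix $B$ put $\|B\|_\pi=\max_j\sum_k|B_{jk}|\pi_k/\pi_j$.

**Theorem 1.** *Assume Condition 1. Fix a local family, $G\ge1$ and $0<\delta<1/2$. There is a constant $C$ with the following property. For every $\Phi$ in the family and all $G$-admissible weights, there are a population with $p\le Cd$ predictors, a linear map $\beta\mapsto z\in\mathbb R^d$ and a number $M$. Here $M\le Cp$ if the intercept is known, and $M\le Cp\Pi$ if it is estimated. Put $t=\gamma(M/N)^{1/2}$. If $0<\epsilon<1/2$ and $N\ge CM\log(p/\epsilon)$, then with probability at least $1-\epsilon$:*

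(i) *the curve is regular down to $t=0.9$, and all predictors are active by then;*

(ii) *there is a smooth $\hat\Phi$ on $[-2,2]^d\times[0,1]$, with*
$$
\max_j|\hat\Phi_j-\Phi_j|\le\delta,\qquad\|D_z\hat\Phi-D_z\Phi\|_\pi\le\delta,
$$
*such that $\beta\mapsto z$ is a bijection between the continuations of the curve below $t=0.9$ and the continuous solutions of $z=\hat\Phi(z,t)$ that start at $t=0.9$;*

(iii) *along these continuations, the Jacobian of (1) is nonsingular exactly where $\mathrm{Id}-D_z\hat\Phi$ is.*

*The population can be written down in time polynomial in $d$ and $\log\Pi$.*

All proofs are in the Supplementary Material below. Each coordinate of $z$ is a contrast of three coefficients. A small fraction of observations with high leverage couples these contrasts. Those observations barely affect the numerators of the score statistics and act through the denominators. Coupling through the numerators is symmetric, because it comes from a Hessian, whereas coupling through the denominators can run in one direction only.

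## 3. Asymptotic results

Write $\mathcal I$ for the population information matrix at the true parameter. The irrepresentability index of $j\notin\mathcal A^*$ is $|\mathcal I_{j\mathcal A^*}\mathcal I_{\mathcal A^*\mathcal A^*}^{-1}\operatorname{sign}(\beta^*_{\mathcal A^*})|$, where an estimated intercept is included with sign zero. The condition for the lasso is that this index be less than one.

**Theorem 2.** *Assume Condition 1. There is a constant $C$, depending only on the model, with the following property. For every language $\mathcal L$ in PSPACE, one can map each input string in polynomial time to a population such that:*

(a) *the entries of $X$ and $\beta^*$ lie in a fixed finite set;*

(b) *the information matrix of the slopes has condition number at most $C$, and its diagonal entries agree within a factor of $1.01$;*

(c) *there is exactly one irrelevant predictor, and its irrepresentability index is $2/3$.*

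*There is also a number $M$, at most $Cp$ if the intercept is known and at most $C^p$ if it is estimated, for which the following holds. If $0<\epsilon<1/2$ and $N\ge CM\log(p/\epsilon)$, then with probability at least $1-\epsilon$:*

(i) *the curve is regular from its start through all positive levels;*

(ii) *if the input is not in $\mathcal L$, then $\hat{\mathcal A}(\gamma)=\mathcal A^*$ whenever*
$$
C\{\log(p/\epsilon)\}^{1/2}\le\gamma\le(N/M)^{1/2}/25;
$$

(iii) *if the input is in $\mathcal L$, then $\hat{\mathcal A}(\gamma)\ne\mathcal A^*$ for every $\gamma$.*

Now fix the population and let $N\to\infty$, as in Augugliaro et al. (2016). In case (ii) the method is selection consistent for every $\gamma_N\to\infty$ with $\gamma_N=o(N^{1/2})$. In case (iii) it is inconsistent for every tuning rule, even one that knows the true model. Deciding selection consistency is therefore PSPACE-hard, whether the intercept is known or estimated.

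Some assumption on $w$ is needed. If $w$ is constant, (1) is the stationarity condition for the loglikelihood minus a linear function. For a strictly concave loglikelihood, the level, the active set and the signs then determine the estimate. The curve cannot store the state of a computation in a choice among several solutions, as it does in our proof.

## 4. Computational aspects

The same construction applies to fixed datasets.

**Corollary 1.** *For logistic regression and for Poisson regression with a known intercept, it is PSPACE-hard to decide which of two given predictors enters first. This holds for datasets with $N=O(p)$ and a regular curve. With an estimated intercept, the problem is PSPACE-hard for data given as a frequency table. In both cases, a fixed linear contrast of three coefficients passes between $-0.9$ and $0.9$ at least $2^{p/C}$ times along the curve, for a constant $C$.*

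The curve has at most $p$ transition points, but a piecewise linear approximation that tracks this contrast within $1/2$ needs exponentially many nodes. This last bound requires no complexity assumption.

## 5. Discussion

In the normal linear model, the order of entry is found from $p$ linear systems. With any other canonical family, the same geometric definition can carry out every polynomial-space computation.

These are worst-case results, and the constants in them are large. They do not rule out useful sufficient conditions, for example conditions that limit leverage. Theorem 2 does not cover the adaptive method, whose weights suppress irrelevant predictors. We also leave open the case of a nonconstant polynomial $w$, and whether a polynomial sample size suffices when the intercept is estimated.

## Supplementary material

### S1. Proof of Theorem 1

We choose small constants $\delta_0$, $\vartheta$ and $\rho$, in that order, with $\vartheta$ and $\rho$ rational. Constants in $O(\vartheta)$ may depend on Step 1, and constants in $O(\rho^k)$ may also depend on $\vartheta$. None depends on $d$. Error bounds for functions include their first derivatives.

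*Step 1: approximation.* We use the standard argument for networks with a nonpolynomial activation function (Leshno et al., 1993).

Regard $\Phi_j/t^2$ as a function of its arguments $z_k\in[-2,2]$ and of $1-t\in[0,1]$. It is smooth and vanishes near the origin. It can therefore be approximated in $C^1$ by a polynomial without constant or linear terms, and only finitely many polynomials are needed. By Condition 1 and analyticity, there is a rational $\alpha^*$ at which $w'$ and all further derivatives of $w$, up to the largest degree used, are nonzero. Put
$$
\bar w(u)=w(\alpha^*+u)/w(\alpha^*),\qquad w_1=\bar w'(0),\qquad g(u)=\bar w(u)-1-w_1u .
$$
For a linear form $L$ and $k\ge2$,
$$
\tau^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki g(i\tau L)\to g^{(k)}(0)L^k\qquad(\tau\to0)
$$
in $C^1$ on compact sets. The powers $L^k$ span the homogeneous polynomials of degree $k$. Hence
$$
\Big\|\Phi_j/t^2-\sum_{h\in H_j}\kappa_h\,g\{L_h(z,1-t)\}\Big\|_{C^1}\le\delta_0\tag{2}
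$$
for disjoint index sets $H_j$ of bounded size and nonzero numbers $\kappa_h$. Each $L_h$ involves only the arguments of $\Phi_j$. Its coefficients can be taken small enough that all linear predictors below lie in the domain of the model. We take these coefficients and $\kappa_h/w_1$ to be rational.

*Step 2: the design.* The *units* are the visible indices $j=1,\dots,d$ and the hidden indices $h\in\bigcup_jH_j$. Each unit $v$ has three predictors, with coefficients $\beta_{v1},\beta_{v2},\beta_{v3}$, all with true value one. With $c=(2,-1,-1)$, put
$$
z_v=\rho^{-1}\sum_{k=1}^3c_k\beta_{vk},\qquad s_h=-z_h/(3\vartheta).
$$
The visible $z_j$ form the linear map in the theorem. We use $(z_j,s_h,\beta_{v2},\beta_{v3})$ as coordinates, on the box
$$
|z_j|\le2,\qquad |s_h|\le1+\max|g(L_h)|,\qquad \beta_{v2},\beta_{v3}\in[-1,2].
$$

A *cell* is a support point $x$, specified by the linear form $x^{\mathrm T}\beta$, together with a weight proportional to its probability. Let $M$ be the total weight divided by $w(\alpha^*)$. We divide $U$ and $I$ by $N/M$, so that the level becomes $t$. A cell of weight $n$ then has expected contribution $nxx^{\mathrm T}\bar w(x^{\mathrm T}\beta)$ to $I$ when $\alpha=\alpha^*$.

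Put $\sigma=\vartheta^3$. For $h\in H_j$, let $u_h=z_h+L_h(z,\beta_{h2})$, and define $m_h>0$ and $\iota_h=\pm1$ by $2m_hw_1\iota_h=\kappa_h/(9\vartheta)$. Include the following five *interaction cells*, where cell $i$ has form $\Lambda_i$ and weight $\rho^3n_i$.

| $\Lambda_i$ | $n_i$ |
|---|---|
| $u_h$ | $\vartheta$ |
| $-\sigma u_h$ | $\vartheta/\sigma^3$ |
| $\sigma(z_j+\iota_hz_h)$ | $m_h/\sigma^3$ |
| $\sigma(-z_j+\iota_hz_h)$ | $m_h/\sigma^3$ |
| $-\sigma\iota_hz_h$ | $2m_h/\sigma^3$ |

Let $\ell_{iv}$ be the coefficient of $z_v$ in $\Lambda_i$, and set
$$
C_v=\sum_in_i\ell_{iv}^2,\qquad Q_v=\sum_in_i\ell_{iv}^2\{\bar w(\Lambda_i)-1\}.
$$
The first two cells contribute $\vartheta\{g(u_h)+O(\sigma)\}$ to $Q_h$, and $O(\vartheta)$ to the visible $Q_k$. The last three contribute $2m_hw_1\iota_hz_h+O(\sigma/\vartheta)$ to $Q_j$. Their linear contributions to $Q_h$ cancel, leaving $O(\sigma/\vartheta)$. Thus
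$$
Q_h=\vartheta\big[g\{L_h(z,\beta_{h2})\}+O(\vartheta)\big],\qquad Q_j=-\tfrac13\sum_{h\in H_j}\kappa_hs_h+O(\vartheta).\tag{3}
$$
Moreover, $Q_h$ and $Q_j-\sum_{h\in H_j}\kappa_hz_h/(9\vartheta)$ vanish to second order at the origin.

Give each predictor $(v,k)$ a *private cell* with form $\rho^2\beta_{vk}$ and weight $\rho^{-4}f_{vk}$, where $f_{vk}=1+\rho c_k^2C_v$. The entry of this predictor in interaction cell $i$ is $c_k\ell_{iv}/\rho+O(1)$. Its expected score and information at $\alpha=\alpha^*$ are therefore
$$
U_{vk}=f_{vk}(1-\beta_{vk})+O(\rho^2),\qquad I_{vk,vk}=1+\rho c_k^2(2C_v+Q_v)+O(\rho^2).\tag{4}
$$
It follows that $r_{vk}-t$ is a positive multiple of
$$
F_{vk}=\frac{U_{vk}-tI_{vk,vk}^{1/2}}{f_{vk}}=1-t-\beta_{vk}-\tfrac12\rho tc_k^2Q_v+O(\rho^2).\tag{5}
$$

Give the coordinates of unit $j$, and of all units in $H_j$, the weight $\pi_j$. Each error term above involves a bounded number of coordinates, whose weights differ by at most a fixed power of $G$. The derivative bounds therefore hold both in $\|\cdot\|_\pi$ and in the unweighted row-sum norm.

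*Step 3: sampling and the intercept.* If the intercept is estimated, add a cell $x=0$ of weight $Wp$. The data enter only through the count and the response total of each of the $O(p)$ cells, and the responses are subexponential. Put $\Delta=\{M\log(p/\epsilon)/N\}^{1/2}$.

By Bernstein's inequality, with probability at least $1-\epsilon$ all normalized counts and totals are within $O(\Delta)$ of their means, or within $O(Wp\Delta)$ for the cell $x=0$. Constants in this step may depend on $\rho$. The rest of the proof is deterministic on this event.

On the box, the equation $U_0=0$ has a unique root $\alpha(\beta)$ near $\alpha^*$. Indeed, the cell $x=0$ contributes a derivative close to $-Wp$, while the other cells contribute $O(p)$ to the value and to the sum of the absolute derivatives. For large $W$ this gives
$$
|\alpha(\beta)-\alpha^*|=O(\Delta+1/W),\qquad\|\nabla\alpha\|_1=O(1/W).
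$$
Substitute $\alpha(\beta)$ into the other equations. Their values change by $O(\Delta+1/W)$, and their Jacobian changes by $O(\Delta+\Pi/W)$ in either norm. Take $W$ to be an integer of order $C\Pi$, and take $C$ large. Then (4) and (5) hold for the sample.

*Step 4: elimination.* Suppose that all predictors are active with positive signs. Since $\sum c_k=0$ and $\sum c_k^3=6$, the equations $F_{vk}=0$ are equivalent to
$$
\beta_{vk}=1-t+O(\rho)\quad(k=2,3),\qquad z_v=-3tQ_v+O(\rho).
$$
Insert (3). Substitute the equations for $\beta_{h2}$ into those for the hidden units, and then substitute these into the equations for the visible units. For small $\rho$ we obtain the equivalent equations
$$
\beta_{vk}=1-t+O(\vartheta)\quad(k=2,3),\qquad s_h=t\,g\{L_h(z,1-t)\}+O(\vartheta),\tag{6}
$$
$$
z_j=t^2\sum_{h\in H_j}\kappa_h\,g\{L_h(z,1-t)\}+O(\vartheta).\tag{7}
$$
At a solution, these substitutions act as invertible row operations on the Jacobian.

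For fixed visible $z$ and $t$, the right side of (6) is a contraction of the box of the remaining coordinates into its interior. Its fixed point is smooth in $(z,t)$, and its $z$-derivative is bounded in $\|\cdot\|_\pi$, uniformly in small $\vartheta$. Substituting the fixed point into (7) defines $\hat\Phi$. By (2), the bounds in (ii) hold when $\delta_0$ and $\vartheta$ are small.

All solutions in the box lie in its interior, so a continuous solution cannot leave it. This proves the correspondence in (ii), once (i) is established. Taking a Schur complement gives (iii). From (2), (3) and (6) we may also assume that, at every solution with $t>0$,
$$
|3Q_j+\Phi_j(z,t)/t|\le\delta.\tag{8}
$$

*Step 5: entry of the predictors.* Put $b=\beta/\rho^2$ and $\zeta=(1-t)/\rho^2$. By (5) and the statement after (3), on any set where $(b,\zeta)$ is bounded in the maximum norm,
$$
F/\rho^2=\zeta\mathbf 1-(\mathrm{Id}+K)b+k_0+O(\rho).
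$$
Here $k_0$ is a constant vector with bounded entries. The rows of $K$ for hidden predictors are zero, and
$$
(Kb)_{jk}=\frac{c_k^2}{18\vartheta}\sum_{h\in H_j}\kappa_h\sum_{l=1}^3c_lb_{hl}.
$$
Every principal submatrix of $K$ has square zero. Every principal submatrix of $\mathrm{Id}+K$ therefore has a bounded inverse. The curve starts at a bounded value of $\zeta$, and for every active set it continues regularly with $db/d\zeta$ bounded. All entry signs are positive, since the score statistics are close to one.

An inactive predictor has $b_{vk}=0$ and $F_{vk}<0$. Hence all hidden predictors have entered by a bounded value of $\zeta$. After that, $b_{hl}=\zeta+O(1)$, so $Kb=O(1)$, and all visible predictors also enter by a bounded value of $\zeta$. For small $\rho$ these bounds do not depend on the chosen bounded set, so that set can be taken to contain this whole part of the curve.

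The curve is now inside the box, and Step 4 applies. For $t\ge3/4$ we have $\Phi=0$, so $\hat\Phi$ is a contraction. The curve therefore continues regularly to the unique solution at $t=0.9$, which proves (i).

Apart from $Wp$, all weights and entries come from a fixed finite set of rationals. This gives the bounds on $p$, on $M$ and on the running time. $\square$

### S2. A system that computes

Call a permutation $f$ of $\{0,1\}^n$ *simple* if, for both $f$ and $f^{-1}$, each output bit depends on at most three input bits and each input bit affects at most three output bits. Put $x_k=f^k(0)$ for $k\in\mathbb Z$. Say that $f$ *accepts* if some $x_k$ has first bit one. The next lemma combines standard ideas from reversible computation.

**Lemma 1.** *Deciding whether a simple permutation accepts is PSPACE-hard.*

*Proof.* Take a deterministic polynomial-space machine that always halts. Join each configuration to its successor. The component of the initial configuration is a tree containing exactly one halting configuration.

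Following Lange et al. (2000), map a directed edge $(u,v)$ to $(v,u')$, where $u'$ follows $u$ in a cyclic ordering of the neighbours of $v$. Fix all strings that do not encode an edge. This permutation and its inverse are computable in polynomial time, and one orbit contains all directed edges of the tree. Attach an extra bit, initially zero, and flip it whenever the tail of the edge changes between accepting and nonaccepting. The bit becomes one somewhere on the orbit exactly when the machine accepts.

A permutation with polynomial-size circuits for itself and its inverse can be computed in place by polynomially many reversible gates $g_1,\dots,g_m$, each on at most three bits, with auxiliary bits returned to zero (Bennett, 1973; Toffoli, 1980). Take $m$ registers. Let $f$ apply $g_i$ to register $i$ and move the result to register $i+1$, cyclically. Then $f$ is simple.

Start register $i$ at the image of the initial string under $g_{i-1}\cdots g_1$. The first register then runs through exactly the original orbit. Finally, complement coordinates so that the starting state is zero, and list the extra bit of the first register first. $\square$

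**Lemma 2.** *There is a local family with the following property. From any simple $f$ on $n$ bits, one can construct in polynomial time a system $\Phi$ in the family, with $d=O(n)$ and a distinguished component $\Phi_o$. Each coordinate has an integer depth between $0$ and $O(n)$, and each argument of $\Phi_j$ has the depth of $j$ or one less. Along every continuous path $z(t)$, $t_1\le t\le0.9$, with $\max_j|z_j-\Phi_j(z,t)|\le0.01$:*

(a) *$\partial\Phi_j/\partial z_k=0$ whenever $j$ and $k$ have equal depth;*

(b) *if $f$ does not accept, then $\Phi_o=0$ throughout;*

(c) *if $f$ accepts and $t_1\le1/4$, then $\Phi_o=-1$ at some $t\in(1/4,3/4)$;*

(d) *if $t_1\le1/4$, one coordinate passes between $-0.9$ and $0.9$ at least $2^n$ times.*

*Proof.* The system consists of a clock and two registers that take turns holding the state, as in a master–slave latch. Repeated composition makes the clock oscillate exponentially often, a device familiar from Telgarsky (2016).

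Fix the following smooth functions, with $\chi$, $E$ and $R$ taking values in $[0,1]$:

- $\chi(t)$ is zero outside $(0.25,0.75)$ and one on $[0.3,0.7]$;
- $E(t)$ is zero outside $(0.3,0.7)$ and one on $[0.4,0.6]$;
- $\varphi(t)$ is zero outside $(0.4,0.6)$, and $\varphi(0.5)=2\pi$;
- $R$ is zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$.

Fix also a smooth map $T$ from $\mathbb C$ to the closed unit disc. For $|q|\ge1/2$, let $T(q)$ be a circle map of degree two applied to $q/|q|$, equal to one when $|\arg q|\le1$. Every equation below has its right side multiplied by $\chi(t)$.

*The clock.* It has complex coordinates, each counted as two real ones, with equations
$$
q_0=\exp\{\mathrm i\varphi(t)\},\qquad q_{k+1}=T(q_k)\quad(0\le k<n).
$$
The depth of $q_k$ is $k$.

*The signals.* Three coordinates $a,b,e$ at depth $n+1$ have smooth right sides with values in $[0,1]$:

- $a=E(t)$ if $\operatorname{Re}q_n\ge-0.4$, and $a=0$ if $\operatorname{Re}q_n\le-0.6$;
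- $b=E(t)$ if $\operatorname{Re}q_n\le0.4$, and $b=0$ if $\operatorname{Re}q_n\ge0.6$;
- $e=0$ if $\operatorname{Im}q_n\ge0.1$, and $e=1$ if $\operatorname{Im}q_n\le-0.1$.

The right sides for $a$ and $b$ are $E(t)$ times functions of $q_n$. Each signal is the root of a complete binary tree with between $n$ and $2n$ leaves, in which each child equals $R$ of its parent. If the right side at a root is $0$, or is $1$ while $\chi=1$, then $R$ takes exactly that value at all its leaves.

*The registers.* The coordinates $A_i,B_i$, for $i=1,\dots,n$, lie one depth beyond the leaves. Let $f_0=f$ and let $f_1$ be the identity. Consider the Boolean formulae
$$
A_i=(a\wedge A_i)\vee\{b\wedge f_e^{-1}(B)_i\},\qquad B_i=(b\wedge B_i)\vee\{a\wedge f_e(A)_i\}.\tag{9}
$$
The equations for $A_i$ and $B_i$ are the multilinear extensions of these formulae, evaluated at $R$ of each argument, with the signals read from the $i$th leaves. If the arguments at which $R$ is $0$ or $1$ determine the value of a formula, its extension equals that value.

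Finally, put $\Phi_o=-\chi R(A_1)$, at the next depth. These systems form a local family.

*Motion of the clock.* For $t\in[0.3,0.7]$, each $q_k$ is within $0.02$ of the unit circle. Whenever $\varphi\in2\pi\mathbb Z$, induction shows that each $q_k$ is within $0.02$ of one. Between two such times, $q_{k+1}$ makes twice as many net turns as $q_k$. Let $\omega$ be the continuous argument of $q_n$, measured in turns and starting near zero at $t=0.7$. Then $\omega$ is near $2^n$ at $t=0.5$. It is near zero throughout $[0.6,0.7]$ and $[0.3,0.4]$.

*State of the registers.* Write $A\simeq x$ if all coordinates of $A$ are within $0.01$ of those of $x$. Where $E=0$, both $a$ and $b$ are read as zero. There the right sides of (9) do not depend on the registers, and $A\simeq0$, $B\simeq0$. For $t\in[0.3,0.7]$ we claim the following, where $k$ is an integer.

| Range of $\omega-k$ | Signals when $E=1$ | State |
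|---|---|---|
| $[-1/8,1/8]$ | $a=1$, $b=0$ | $A\simeq x_k$ |
| $[1/8,3/8]$ | $e=0$, and $a=1$ or $b=1$ | $A\simeq x_k$, $B\simeq x_{k+1}$ |
| $[3/8,5/8]$ | $a=0$, $b=1$ | $B\simeq x_{k+1}$ |
| $[5/8,7/8]$ | $e=1$, and $a=1$ or $b=1$ | $A\simeq x_{k+1}$, $B\simeq x_{k+1}$ |

The middle column follows from the definitions. Within each row, if the stated relation holds with tolerance $1/3$, then (9) gives it with tolerance $0.01$. At the common endpoint of two consecutive ranges, including the passage from $k$ to $k+1$, (9) makes the two relations equivalent. When $E<1$, we are in the first row with $k=0$ and $b=0$. There the same improvement of tolerance holds for $A\simeq0$, whatever the value of $a$.

The set of times at which the claim holds is thus open and closed. It contains $t=0.7$, so the claim follows.

In each row, the right sides of (9) involve only registers whose state is specified, and $R'$ vanishes at their coordinates. This proves (a). If $f$ does not accept, then $A_1\simeq0$ in rows one, two and four. In row three, the formula for $A_1$ is zero for both values of $e$. This proves (b). Since $\omega$ passes through $0,1,\dots,2^n-1$, the register $A$ visits the whole orbit, which proves (c). The coordinate $\operatorname{Re}q_n$ gives (d). $\square$

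### S3. Proof of Theorem 2

Reduce the input to a simple permutation by Lemma 1, and take the system of Lemma 2. Let $G\ge1$ be at least four times the largest absolute row sum of $D_z\Phi$ on $[-2,2]^d\times[0,1]$, over the whole family. Set $\pi_j=G^{\operatorname{depth}(j)}$. These weights are $G$-admissible, and $\Pi\le C^n$. Apply the construction of Theorem 1 with $\delta=0.01$, using the normalization of §S1.

*Three more predictors.* Add two predictors $X_+$ and $X_-$, with true coefficients $1/8$ and $1/24$. Each is nonzero only on its own cell, which has entry $\rho^2$ and weight $\rho^{-4}$. Add two further cells, each of weight $\rho^{-4}\nu/2$, where
$$
\nu=8/9+14\rho C_o+\rho .
$$
Let $Z$ equal $\rho^2$ on one of these cells, $-\rho^2$ on the other, and zero elsewhere. The irrelevant predictor is
$$
X_\circ=X_{o1}+X_{o2}+X_+/3-X_-+Z,\qquad\beta_\circ^*=0.
$$
Here $X_{o1}$ and $X_{o2}$ are the first two predictors of unit $o$.

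The information matrix of the relevant predictors and $Z$ is $\operatorname{diag}(1,\dots,1,8/9)+O(\rho)$, and $Z$ is orthogonal to those predictors and to the intercept. Also $I_{\circ\circ}=4+O(\rho)$. Halving $X_\circ$ therefore gives (a)–(c), the index being $(1+1+1/3-1)/2=2/3$. Halving does not change the score statistics, so we keep the unhalved column in the calculations.

*The new predictors do not disturb the system.* Replace $\beta_{o1}$ and $\beta_{o2}$ by $\beta_{o1}+\beta_\circ$ and $\beta_{o2}+\beta_\circ$. The three new coefficients then enter the old equations only through the intercept.

If $X_\circ$ is active, subtract the equations $U=tI^{1/2}$ for $(o,1)$ and $(o,2)$ from its equation. Up to $O(\rho)$, the equations of the new active predictors are then linear in their coefficients and in $t$. Their matrix is a principal submatrix of the Gram matrix of the independent vectors
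$$
(1,0,0),\qquad(0,1,0),\qquad(1/3,\,-1,\,8^{1/2}/3).
$$
For each of the finitely many choices of active subset and signs, these coefficients can therefore be adjoined to (6), on a large enough fixed box and with weight $\pi_o$, and eliminated. Steps 3 and 4, including (8), remain valid.

*The score of the irrelevant predictor.* Suppose that $X_\circ$ has not yet entered. Put $\lambda_k=I_{ok,ok}^{1/2}$. The calculation giving (4) also gives $I_{o1,o2}=-2\rho(C_o+Q_o)+O(\rho^2)$. Hence
$$
(\lambda_1+\lambda_2)^2-I_{\circ\circ}=2\lambda_1\lambda_2-2I_{o1,o2}-10/9-\nu+O(\rho^2)=\rho(9Q_o-1)+O(\rho^2).\tag{10}
$$

By symmetry of its two cells, the score of $Z$ is $O(\Delta)$. This is at most $\rho^2t$ in absolute value when $t\ge C\Delta$. Also
$$
U_+=\min(t,1/8)\{1+O(\rho^2)\},\qquad U_-=\min(t,1/24)\{1+O(\rho^2)\}.
$$
Thus $(U_+/3-U_-)/t$ lies between $-1$ and $O(\rho^2)$, and it is $O(\rho^2)$ when $t\ge1/4$. Finally, $U_{ok}=t\lambda_k$ once $(o,k)$ is active. Before that, $U_{ok}\le t\lambda_k$ and $U_{ok}$ is close to one. For $t\ge C\Delta$ we conclude that
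$$
0<U_\circ/t\le\lambda_1+\lambda_2+O(\rho^2),\tag{11}
$$
with equality up to $O(\rho^2)$ on the right when $1/4\le t\le0.9$.

During Step 5 we have $Q_o=O(\rho)$ while the predictors are entering, and $|9Q_o|\le0.03$ afterwards, by (8). So (10) and (11) give $|r_\circ|<t$. None of the new predictors enters before $t=0.9$, and Step 5 is unchanged.

*Regularity.* As far as the curve has been continued, its image $z(t)$ satisfies the hypothesis of Lemma 2. By part (a) of that lemma and the choice of $G$, we have $\|D_z\Phi\|_\pi\le1/4$. Therefore $\|D_z\hat\Phi\|_\pi\le0.26$.

The Jacobian of (1) is thus nonsingular, and for the given dataset its inverse is bounded uniformly along the curve. The curve is Lipschitz in $t$ and stays in a compact subset of the interior of the box. It extends to the endpoint of any interval of existence, and beyond it by the implicit function theorem. This proves (i).

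*Selection.* Suppose that $f$ does not accept. Lemma 2(b) and (8) give $|9Q_o|\le0.03$ throughout. By (10) and (11), $X_\circ$ does not enter while $t\ge C\Delta$. All relevant predictors are active once $t\le1/25$. Since $t\ge C\Delta$ means $\gamma\ge C\{\log(p/\epsilon)\}^{1/2}$, this proves (ii).

Suppose that $f$ accepts. By Lemma 2(c) and (8), $9Q_o\ge3.97$ at some $t\in(1/4,3/4)$. If $X_\circ$ were still inactive there, (10) and the equality case of (11) would give $r_\circ>t$, which is impossible. So $X_\circ$ enters at a level above $1/4$, before $X_+$ does. The active set therefore never equals $\mathcal A^*$, which proves (iii). $\square$

### S4. Proof of Corollary 1

The proof of Theorem 2 uses the sample only through the accuracy $\Delta$ of the normalized counts and totals. Take $N/M$ to be a large constant, and choose integer counts and totals that approximate their expectations. This makes $\Delta$ as small a constant as required, and only finitely many means have to be approximated, each to a fixed accuracy.

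With a known intercept, $N=O(p)$. With an estimated intercept, the counts have $O(p)$ binary digits. In both cases $X_\circ$ enters before $X_+$ exactly when $f$ accepts. The last assertion follows from Lemma 2(d), since $p=O(n)$. $\square$
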